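\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\gh}{\mathfrak{h}}
\newcommand{\gd}{\mathfrak{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Imag}{Im}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[Meissner effect with screened Coulomb repulsion]{The Meissner Effect in a Lattice Model with Screened Coulomb Repulsion}
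\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a three-dimensional periodic tight-binding model whose electrons interact only by on-site and screened Coulomb repulsion, and we prove that at low temperature it expels weak magnetic fields, uniformly along a sequence of large periodic boxes. Fluxes away from the multiples of $hc/2e$ cost a free energy proportional to the side of the box. The field is classical, has an ultraviolet cut-off and acts on the orbital motion only. The unit cell is large and is designed for the purpose, from a six-point configuration found in grand-canonical optimal transport.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Systems which exchange electrons with a reservoir are studied in Density Functional Theory~\cite{PPLB,Lieb83} and, more recently, in Optimal Transport~\cite{DLN}. It was long believed that the Coulomb repulsion makes the electrons enter one at a time, in other words that the ground state energy is convex in their number. Di Marino, Lewin and Nenna discovered that this is wrong. Their grand-canonical transport problem has an optimizer, carried by six points at half filling, which contains two or four electrons and never three~\cite[Sec.~3.4]{DLN}. Quantum and chemical examples have followed~\cite{DLN2,GA,GBOK,Csirik}.

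In this paper we ask what this phenomenon can do to a macroscopic system. A cluster which takes its electrons two at a time binds pairs without any attractive force. Superconductivity of purely electronic origin was proposed by Little~\cite{Little} and by Kohn and Luttinger~\cite{KL}, and pair binding by repulsion has since been investigated theoretically~\cite{CK,SK,CF} and observed~\cite{Hamo}. We show that a suitable periodic array of six-point clusters has the characteristic magnetic property of a superconductor, the \emph{Meissner effect}.

The model has the following form. Electrons of spin $1/2$ live on a periodic set of sites in a three-dimensional torus. In a vector potential $A$ their Hamiltonian is
\begin{multline}\label{eq:H}
H_A=\sum_{x,y,\sigma}h_{xy}\,e^{\ri A_{xy}}c^*_{x\sigma}c_{y\sigma}+\frac U2\sum_x(n_x-1)^2\\
+\frac12\sum_{x\neq y}w(x-y)(n_x-1)(n_y-1).
\end{multline}
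Here $n_x=n_{x\up}+n_{x\dn}$ is the number of electrons at $x$, $h$ is a real periodic matrix of finite range, $U>0$, and $w>0$ is the Coulomb potential with an exponential screening. The screening length can be any prescribed number of lattice periods. There is no attractive term and no pair hopping term in~\eqref{eq:H}.

We construct the sites and the matrix $h$ so that, at low temperature, the grand-canonical free energy $F(A)$ is bounded below by a London-type energy for particles of charge two (Theorem~\ref{thm:main}). The bound is uniform in the volume and holds for all smooth $A$, without any expansion in $A$. Two consequences stand out. When the field energy is added, with an ultraviolet cut-off, and a weak external field is applied, the total energy is minimized only by a magnetic field which vanishes identically (Theorem~\ref{thm:Meissner}). Moreover, a flux $\varphi$ through a hole of a torus with $L$ cells on each side costs at least $cL\sin^2\varphi-C$ (Corollary~\ref{cor:flux}).

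The description of a superconductor through $A\mapsto F(A)$ is classical~\cite{Schafroth,BY,SWZ}. On the rigorous side, Sewell~\cite{Sewell} and Nieh, Su and Zhao~\cite{NSZ} showed that off-diagonal long-range order~\cite{Yang} is incompatible with a uniform field. This does not say that the system prefers to keep the order and expel the field. Long-range order at zero field was proved by Koma~\cite{Koma} for lattice fermions with an explicit pairing interaction. Magnetic fields have been treated in mean-field models~\cite{BP} and in BCS theory~\cite{FHSS}. We know of no earlier proof of the Meissner effect for interacting electrons beyond mean-field theory, even with attractive forces.

Our result is an existence theorem. The unit cell is very large, and $h$ is chosen by hand rather than derived from a Schr\"odinger operator. We neglect the Zeeman coupling, and we do not treat the unscreened Coulomb potential.

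Section~\ref{sec:results} states the London bound and derives its consequences. In Section~\ref{sec:crystal} we build the crystal. In Section~\ref{sec:GD} we obtain a Gaussian domination inequality for pairs, in an arbitrary magnetic field, from the one-electron hopping alone. Section~\ref{sec:cost} estimates the cost of suppressing the pairs. These two estimates are combined by a duality argument in Section~\ref{sec:duality}.

\section{Main properties of the magnetic free energy}\label{sec:results}

\subsection{The model}

\begin{definition}[Crystal]
A \emph{crystal of cell size $\ell$} is a $2\ell\Z^3$-periodic set of sites in $\R^3$, at mutual distances at least $1$, together with a real symmetric $2\ell\Z^3$-periodic matrix $(h_{xy})$ which vanishes for $|x-y|\geq2\ell$.
\end{definition}

We place the crystal in $\bT=\R^3/\ell L\Z^3$, where throughout
$$L\in\{6,10,14,\dots\}.$$
The torus is the union of the cells $C_u=\ell u+[0,\ell)^3$ with $u\in\Lambda=(\Z/L\Z)^3$. A \emph{bond} is a pair of nearest neighbors in $\Lambda$. For a given $R\geq1$, the interaction is
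$$w(x)=\sum_{z\in\ell L\Z^3}\frac{e^{-|x+z|/(R\ell)}}{|x+z|}.$$

A \emph{vector potential} $A$ is a smooth unitary connection on a Hermitian line bundle over $\bT$. Its curvature $B$ is a smooth divergence-free periodic field, whose flux through each coordinate two-torus lies in $2\pi\Z$. In particular, $B$ may have a non-zero average. Once a unit vector has been chosen above each point, parallel transport along a segment $[x,y]$ defines the Peierls phase $A_{xy}=-A_{yx}$. The sum of these phases around a contractible polygon is the enclosed flux, modulo $2\pi$. In these units, $hc/2e$ equals $\pi$. We write
$$\|B\|_*^2:=\sum_{u\in\Lambda}\sup_{C_u}|B|^2.$$

The operator~\eqref{eq:H} acts on the fermionic Fock space, the chemical potential being included in $h$. The free energy
$$\boxed{F(A):=-\frac1\beta\log\Tr e^{-\beta H_A}}$$
does not depend on the choice of unit vectors. For $\beta=\infty$ it is the lowest eigenvalue of $H_A$.

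\subsection{The London bound}
For a bond $\{u,v\}$, let $A_{uv}$ be the phase of the segment joining the centers of $C_u$ and $C_v$.

\begin{definition}[Relaxed London energy]
We set
\begin{equation}\label{eq:London}
\cL(A):=\min\bigg\{\sum_{\text{\rm bonds }\{u,v\}}\big|\xi_u-e^{2\ri A_{uv}}\xi_v\big|^2\ :\ \xi_u\in\C^\Lambda,\ |\xi_u|=1\bigg\}.
\end{equation}
\end{definition}

With complex numbers in place of the vectors $\xi_u$, this would be the lattice London energy of a condensate of charge two. The passage to vectors is a semidefinite relaxation in the style of~\cite{GW}.

\begin{theorem}[London bound]\label{thm:main}
Let $U\geq1$ and $R\geq1$. There exist $\ell>0$, a crystal of cell size $\ell$ and constants $\beta_0,c,C>0$ such that
\begin{equation}\label{eq:dia}
F(A)\geq F(0)
\end{equation}
and
\begin{equation}\label{eq:main}
\boxed{F(A)-F(0)\geq c\,\cL(A)-C\|B\|_*^2-C}
\end{equation}
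for all $L\in\{6,10,14,\dots\}$, all $\beta\in[\beta_0,\infty]$ and all vector potentials $A$.
\end{theorem}

The inequality~\eqref{eq:dia} is of the same nature as Lieb's flux phase theorem~\cite{Lieb94,MN}, which also applies to free electrons. It is~\eqref{eq:main} which expresses superconductivity. The proof occupies Sections~\ref{sec:crystal}--\ref{sec:duality}. In the rest of this section we work with the crystal of Theorem~\ref{thm:main} and with $\beta\geq\beta_0$. The positive constants $c,C$ may change from line to line but never depend on $L$, $\beta$ or $A$.

\subsection{Flux quantization}
When $B=0$, a vector potential is determined up to gauge by its holonomies $e^{\ri\varphi_1},e^{\ri\varphi_2},e^{\ri\varphi_3}$, that is, by the fluxes $\varphi_j$ through the holes of the torus.

\begin{corollary}[Flux quantization]\label{cor:flux}
If $B=0$, then
$$F(A)-F(0)\geq cL\sum_{j=1}^3\sin^2\varphi_j-C.$$
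\end{corollary}

Thus only fluxes close to $\pi\Z$ can have a free energy cost $o(L)$. We do not prove that the odd multiples of $\pi$ have such a small cost. The order $L$ is optimal: the Gibbs state of $H_0$ is real, and using it as a trial state for the constant potential $A=\varphi/(\ell L)$ gives $F(A)-F(0)\leq CL|\varphi|^2$.

\begin{proof}
Consider one of the $L^2$ closed lines of bonds in the direction $j$. By the triangle inequality, the sum of the $|\xi_u-e^{2\ri A_{uv}}\xi_v|$ along it is at least $|1-e^{2\ri\varphi_j}|$. The sum of their squares is thus at least $4L^{-1}\sin^2\varphi_j$. Hence $\cL(A)\geq4L\sum_j\sin^2\varphi_j$, and we apply~\eqref{eq:main}.
\end{proof}

\subsection{The Meissner effect}
We now let the field adjust itself. Fix $\gamma>0$ and an ultraviolet cut-off $k_{\max}>0$. We call $A$ \emph{admissible} if $B$ contains only Fourier modes with $|k|\leq k_{\max}$. In a constant applied field $B_{\rm ext}\in\R^3$, the total energy is
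$$\cG(A):=F(A)+\frac\gamma2\int_\bT|B-B_{\rm ext}|^2.$$

\begin{theorem}[Meissner effect]\label{thm:Meissner}
For all $\gamma,k_{\max}>0$ there exist $B_c,L_0>0$ such that, for $L\geq L_0$, $\beta\geq\beta_0$ and $|B_{\rm ext}|\leq B_c$,
$$\cG(A)\geq\cG(0)+\frac\gamma4\int_\bT|B|^2$$
for every admissible $A$. In particular, every admissible minimizer of $\cG$ has $B\equiv0$.
\end{theorem}

The point is that $B_c$ does not depend on $L$. If the free energy per unit volume in a constant field were $O(|B|^2)$, as in a normal material, any applied field would penetrate a large enough torus. We use a discrete version of the topological bound of Belavin and Polyakov~\cite{BePo}.

\begin{lemma}[The cost of a flux]\label{lem:flux}
Consider the elementary squares $p$ of the lattice of cell centers which are normal to a given axis, and let $B_p$ be the flux through $p$. For all numbers $\chi_p\in[-1,1]$ we have
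$$\Big|\sum_p\chi_pB_p\Big|\leq C\big(\cL(A)+\|B\|_*^2\big)+\cL(A)^{1/2}\Big(\sum_{p\sim p'}(\chi_p-\chi_{p'})^2\Big)^{1/2},$$
where the last sum is over the pairs of squares with a common edge.
\end{lemma}

\begin{proof}
Let $\xi$ be optimal in~\eqref{eq:London} and set
$$e_{uv}=|\xi_u-e^{2\ri A_{uv}}\xi_v|^2,\qquad j_{uv}=\Imag\langle\xi_u,e^{2\ri A_{uv}}\xi_v\rangle.$$
These are gauge invariant, $j_{vu}=-j_{uv}$ and $j_{uv}^2\leq e_{uv}$. Number the corners of $p$ from $1$ to $4$ and choose a gauge with $A_{12}=A_{23}=A_{34}=0$ and $A_{41}=B_p$. Then
$$j_{12}+j_{23}+j_{34}+j_{41}=\Imag\langle\xi_1-\xi_3,\xi_2-\xi_4\rangle+\Imag\big((e^{2\ri B_p}-1)\langle\xi_4,\xi_1\rangle\big).$$
The last term is $\sin(2B_p)+O(|B_p|\,|\xi_4-\xi_1|)$. Therefore
$$|j_{12}+j_{23}+j_{34}+j_{41}-2B_p|\leq C\big(e_{12}+e_{23}+e_{34}+B_p^2\big).$$
We multiply by $\chi_p$ and sum. Each $j_{uv}$ appears with a coefficient $\chi_p-\chi_{p'}$, and the Cauchy--Schwarz inequality gives the result.
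\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Meissner}]
Let $m=|\int_\bT B|$. We have
\begin{equation}\label{eq:G}
\cG(A)-\cG(0)\geq F(A)-F(0)+\frac\gamma2\int_\bT|B|^2-\gamma|B_{\rm ext}|\,m.
\end{equation}
If $m=0$ we conclude by~\eqref{eq:dia}. Otherwise $m\geq2\pi\ell L$, by the quantization of the total flux. The Sobolev inequality in each cell and the cut-off give $\|B\|_*^2\leq C\|B\|^2_{H^2(\bT)}\leq C\int|B|^2$. Lemma~\ref{lem:flux} with $\chi\equiv1$, applied to the three axes, gives $m\leq C\cL(A)+C\int|B|^2$. For $L$ large the additive constant in~\eqref{eq:main} is small compared with $m$, and we obtain
$$F(A)-F(0)\geq c\,m-C\int_\bT|B|^2.$$
By~\eqref{eq:dia}, this remains true when the right side is multiplied by $s=\min(1,\gamma/(4C))$. Inserting the result in~\eqref{eq:G} proves the theorem with $B_c=sc/\gamma$.
\end{proof}

The lemma also shows that the response to a transverse potential does not vanish at long wavelengths, in the spirit of Schafroth's criterion~\cite{Schafroth}.

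\begin{corollary}[Rigidity at long wavelengths]
There exists $k_0>0$ such that, for $A(x)=(0,a\sin(kx_1),0)$ with $k\in\frac{2\pi}{\ell L}\Z$ and $0<a\leq k\leq k_0$,
$$F(A)-F(0)\geq c\,a^2L^3-C.$$
\end{corollary}

\begin{proof}
Take the squares normal to the third axis and let $\chi_p$ be the value of $\cos(kx_1)$ at the center of $p$. Then $B_p=2a\ell\sin(k\ell/2)\chi_p$, $\sum_p\chi_p^2=L^3/2$ and $\|B\|_*^2\leq a^2k^2L^3$. For $k_0$ small, Lemma~\ref{lem:flux} gives
$$akL^3\leq C\cL(A)+Ck\big(L^3\cL(A)\big)^{1/2}.$$
Since $a\leq k$, this implies $\cL(A)\geq ca^2L^3$. We conclude by~\eqref{eq:main}, after decreasing $k_0$.
\end{proof}

\section{Construction of the crystal}\label{sec:crystal}

The crystal has three levels. Six sites form a \emph{cluster}, which prefers two or four electrons. A large number $K$ of clusters form a \emph{cell}, in which the pairs acquire a common phase. The cells are then assembled by reflections.

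\subsection{Six points at half filling}
We use the configuration of~\cite[Sec.~3.4]{DLN}, rescaled and slightly moved so that its properties can be checked by hand:
$$y_1=-y_2=(5,0,0),\qquad y_3=-y_4=(12,0,0),\qquad y_5=-y_6=(0,5,0).$$
The classical energy of the cluster is
$$\cE=U\sum_{p=1}^6n_{p\up}n_{p\dn}+\sum_{1\leq p<q\leq6}\frac{(n_p-\frac12)(n_q-\frac12)}{|y_p-y_q|}.$$

\begin{lemma}[The classical cluster]\label{lem:six}
For $U\geq1$, the energy $\cE$ is minimal exactly when $(n_1,\dots,n_6)$ equals $(1,1,0,0,0,0)$ or $(0,0,1,1,1,1)$. The configurations $(1,1,0,0,1,0)$ and $(0,0,1,1,0,1)$ lie less than $1/60$ above the minimum. Those with a doubly occupied site lie at least $9/14$ above it.
\end{lemma}

\begin{proof}
All distances are at least $7$. Removing an electron from a doubly occupied site therefore lowers $\cE$ by at least $U-5/14\geq9/14$. Without double occupancy, we put $s_p=2n_p-1=\pm1$ and find $4\cE=a+(s_5+s_6)b+s_5s_6/10$, where
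\begin{gather*}
a=\frac{s_1s_2}{10}+\frac{s_3s_4}{24}+\frac{s_1s_3+s_2s_4}{7}+\frac{s_1s_4+s_2s_3}{17},\\
b=\frac{s_1+s_2}{5\sqrt2}+\frac{s_3+s_4}{13}.
\end{gather*}
The minimum over $s_5,s_6$ is $a+\min(-\frac1{10},\frac1{10}-2|b|)$. By the symmetry $s\mapsto-s$ we may take $s_1=1$. The eight cases are, to four decimals:
$$\begin{array}{c|r|r|r}
s_1s_2s_3s_4&a\quad&|b|\quad&\min4\cE\\\hline
{+}{+}{-}{-}&-0.2617&0.1290&-0.4197\\
{+}{-}{-}{+}&-0.3097&0&-0.4097\\
{+}{+}{+}{-},\ {+}{+}{-}{+}&0.0583&0.2828&-0.4074\\
{+}{-}{+}{+},\ {+}{-}{-}{-}&-0.0583&0.1538&-0.2660\\
{+}{+}{+}{+}&0.5450&0.4367&-0.2283\\
{+}{-}{+}{-}&0.0264&0&-0.0736
\end{array}$$
The first line is the lowest, and it requires $s_5=s_6=-1$. Changing $s_5$ to $1$ gives $4\cE\approx-0.3617$, which raises $\cE$ by less than $0.015<1/60$.
\end{proof}

\subsection{The quantum cluster}
We add a small hopping along the path $3,1,2,4$ and between $5$ and $6$:
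$$\gh=\cE-\eps\sum_{pq\in\{31,12,24,56\}}\sum_\sigma\big(c^*_{p\sigma}c_{q\sigma}+c^*_{q\sigma}c_{p\sigma}\big)+\nu(n_5+n_6)-e_0.$$
Different clusters will communicate only through their site $5$, which we call the \emph{conducting site}. For copies of the cluster labeled $i,j$, we denote by $c_{i\sigma}$ the annihilation operator at the conducting site and set
$$V_{ij}=-\sum_\sigma\big(c^*_{i\sigma}c_{j\sigma}+c^*_{j\sigma}c_{i\sigma}\big).$$

\begin{lemma}[The quantum cluster]\label{lem:cluster}
One can choose $\eps>0$ and $\nu,e_0\in\R$ so that the following holds.

\smallskip\noindent$(i)$ We have $\gh\geq0$. Its kernel is spanned by two real normalized spin singlets $\Psi_2,\Psi_4$, which have $2$ and $4$ electrons, with $n_5+n_6=0$ and $2$ respectively. Moreover $\alpha:=\langle\Psi_2,c_{5\dn}c_{5\up}\Psi_4\rangle>0$.

\smallskip\noindent$(ii)$ Let $P$ be the projection on the kernel, and let $X,Y,Z$ be the Pauli matrices in the basis $(\Psi_4,\Psi_2)$, extended by zero. For two clusters and $P_{ij}=P_iP_j$,
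\begin{multline}\label{eq:eff}
-P_{ij}V_{ij}(\gh_i+\gh_j)^{-1}V_{ij}P_{ij}\\
=\big(a_0+a_1(Z_i+Z_j)\big)P_{ij}+J'Z_iZ_j-J(X_iX_j+Y_iY_j)
\end{multline}
with $a_0,a_1\in\R$ and $J,J'>0$.
\end{lemma}

The inverse in~\eqref{eq:eff} makes sense because, on the range of $V_{ij}P_{ij}$, both clusters have an odd number of electrons.

\begin{proof}
The operator $\gh$ conserves the number of electrons and the spin in each of the groups $\{1,2,3,4\}$ and $\{5,6\}$. We choose $\nu$ and $e_0$ so that the lowest eigenvalue is zero in the two sectors with numbers $(2,0)$ and $(2,2)$. Then $\gh\to\cE-\min\cE$ as $\eps\to0$. By Lemma~\ref{lem:six}, $\gh$ is strictly positive on all other sectors for small $\eps$.

In the sector $(2,2)$, each spin multiplet has a member in the span of the vectors $c^*_{q\up}c^*_{q'\dn}c^*_{p\up}c^*_{p'\dn}\Omega$, where $\Omega$ is the vacuum, $p,p'\leq4$ and $q,q'\geq5$. In this basis $\gh$ is irreducible with non-positive off-diagonal entries. By the Perron--Frobenius theorem its ground state is unique and has positive coefficients. By uniqueness these are symmetric in $p,p'$ and in $q,q'$, so both groups are in a singlet. The same argument applies to the sector $(2,0)$. The positivity of the coefficients gives $\alpha>0$, and $(i)$ follows.

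The left side of~\eqref{eq:eff} is real symmetric, commutes with $Z_i+Z_j$ and is invariant under the exchange of $i$ and $j$. It thus has the stated form. By a spin rotation,
$$f(s):=\langle\Psi_2,c_{5\dn}e^{-s\gh}c_{5\up}\Psi_4\rangle=-\langle\Psi_2,c_{5\up}e^{-s\gh}c_{5\dn}\Psi_4\rangle.$$
Write the inverse as $\int_0^\infty e^{-s(\gh_i+\gh_j)}\rd s$. The off-diagonal entry $-2J$ transfers two electrons of opposite spins, and each of the two orders contributes $-\int_0^\infty f^2$. Hence $J=\int_0^\infty f^2>0$, since $f(0)=\alpha$.

Finally $4J'=e_{22}+e_{44}-2e_{24}$, where $e_{mm'}$ is the diagonal entry for $\Psi_m\otimes\Psi_{m'}$. We have $e_{22}=0$, because the conducting sites are then empty. As $\eps\to0$, the vectors $\Psi_2$ and $\Psi_4$ concentrate on the classical minimizers. In this limit $V_{ij}\Psi_2\otimes\Psi_4$ has norm $1$ and energy less than $2/60$, whereas $V_{ij}\Psi_4\otimes\Psi_4$ has norm at most $2$ and a doubly occupied site. Lemma~\ref{lem:six} gives $\limsup e_{24}\leq-30$ and $\liminf e_{44}\geq-56/9$. Thus $J'>0$ for small $\eps$.
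\end{proof}

\subsection{The cell}
The term $J'Z_iZ_j$ favors a charge density wave. We frustrate it by coupling the clusters along an expander graph. By~\cite{LPS}, there are arbitrarily large integers $D$ with the following property: for arbitrarily large $K$, there exists a simple $D$-regular graph on $\{1,\dots,K\}$ whose adjacency matrix has norm at most $2\sqrt D$ on the orthogonal complement of the constants. We only use such $D$ and $K$. With $E$ the set of edges, we define
$$H_{\rm cell}=\sum_{i=1}^K\gh_i+\tau\sum_{ij\in E}V_{ij}-\tau^2Da_1\sum_{i=1}^Km_i,$$
where $m_i$ is the operator $n_5+n_6-1$ of the cluster $i$. The amount of pairing is measured by
\begin{equation}\label{eq:N}
N=\frac{b^*b+bb^*}2,\qquad b=\frac1K\sum_{i=1}^Kc_{i\dn}c_{i\up}.
\end{equation}
Note that $0\leq N\leq1$.

\begin{lemma}[Pairing in one cell]\label{lem:cell}
There exist $D$ and $\tau,c_0,c_1>0$, with $c_0\leq1$, such that for all large $K$
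$$H_{\rm cell}+c_1K\,N\geq E_{\rm cell}+c_0c_1K,$$
where $E_{\rm cell}$ is the lowest eigenvalue of $H_{\rm cell}$.
\end{lemma}

\begin{proof}
We use a Schrieffer--Wolff transformation, see for instance~\cite{BDL}. In this proof $C$ may depend on $D$, but not on $K$ or on $\tau\in(0,1)$. Let $H^{(0)}=\sum_i\gh_i$, $V=\sum_{e\in E}V_e$ and $\cQ=\sum_i(1-P_i)$. We have $H^{(0)}\geq g\cQ$, where $g>0$ is the gap of $\gh$. For a projection $\Pi$ and a self-adjoint $T$ with $\|T\|\leq C$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:compress}
\pm(T-\Pi T\Pi)\leq C\tau+C\tau^{-1}(1-\Pi).
\end{equation}

Let $S=\sum_eS_e$ with $S_{ij}=(\gh_i+\gh_j)^{-1}V_{ij}P_{ij}-\text{h.c.}$ Then
$$V+[S,H^{(0)}]=V':=\sum_eV'_e,\qquad V'_e=(1-P_e)V_e(1-P_e),$$
and $\pm V'\leq C\cQ$. Since the degree is $D$, the iterated commutators of order at most three of $S$ with $H^{(0)}$, $V$ and $\sum_im_i$ have norm at most $CK$. By Taylor's formula, $\widetilde H=e^{\tau S}H_{\rm cell}e^{-\tau S}$ satisfies
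$$\widetilde H=H^{(0)}+\tau V'+\frac{\tau^2}2\sum_{e,e'}[S_e,V_{e'}+V'_{e'}]-\tau^2a_1\sum_{ij\in E}(m_i+m_j)+O(\tau^3K).$$
Only edges $e,e'$ which meet contribute. We apply~\eqref{eq:compress} to each local term of order $\tau^2$, with $\Pi$ the product of the $P_i$ over the clusters involved. For $e\neq e'$ the compression vanishes, because the parity of the number of electrons changes in some cluster. For $e=e'=ij$ we take
$$T=\tfrac12[S_e,V_e+V'_e]-a_1(m_i+m_j)-a_0,$$
whose compression is $J'Z_iZ_j-J(X_iX_j+Y_iY_j)$ by~\eqref{eq:eff}. Calling $H^{(2)}$ the sum of these operators over the edges, we obtain
\begin{equation}\label{eq:SW}
\pm\Big(\widetilde H-H^{(0)}-\tau^2H^{(2)}-\tfrac12\tau^2a_0KD\Big)\leq C\tau\cQ+C\tau^3K.
\end{equation}

The product state in which all $X_i=1$ shows that
$$E_{\rm cell}\leq\tfrac12\tau^2(a_0-J)KD+C\tau^3K.$$
Let $\bar X=K^{-1}\sum_iX_i$ and $\bar Y=K^{-1}\sum_iY_i$. The spectral property of the graph, applied to each of the commuting families $(X_i)$, $(Y_i)$ and $(Z_i)$, gives
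$$H^{(2)}\geq-\tfrac12JKD\,(\bar X^2+\bar Y^2)-(2J+J')K\sqrt D.$$

Next, $\|[S,b]\|\leq C$, hence $\widetilde N=e^{\tau S}Ne^{-\tau S}=N+O(\tau)$. Let $b_i=c_{i\dn}c_{i\up}$. For $i\neq j$, the compression of $b_i^*b_j+b_ib_j^*$ by $P_{ij}$ is $\frac{\alpha^2}2(X_iX_j+Y_iY_j)$. By~\eqref{eq:compress},
$$\widetilde N\geq\frac{\alpha^2}4(\bar X^2+\bar Y^2)-C\tau-\frac{C\cQ}{\tau K}-\frac CK.$$
With $c_1=2\tau^2JD/\alpha^2$, these three inequalities and~\eqref{eq:SW} give
$$\widetilde H+c_1K\widetilde N-E_{\rm cell}\geq(g-C\tau)\cQ+\tau^2K\Big(\frac{JD}2-(2J+J')\sqrt D-C\tau-\frac CK\Big).$$
We take $D$ large, then $\tau$ small, then $K$ large. The right side is then at least $\tau^2KJD/4$, which is the claim with $c_0=\alpha^2/8$.
\end{proof}

\subsection{The crystal}\label{sec:assemble}
From now on $\gh,D,\tau,c_0,c_1$ are fixed, and $t:=c_0c_1/48$. Until the end of Section~\ref{sec:cost}, the constants $C$ depend only on these quantities.

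In the cell $C_0$ we place $K$ translates of the cluster, with their conducting sites at the collinear points
$$\ell\Big(\frac12+\frac{i-1}{4K},\frac12,\frac12\Big),\qquad i=1,\dots,K.$$
The first of them is the center of the cell. We fill the other cells by successive reflections in the faces, keeping the labels of the sites. For $\ell$ large, different clusters are at distance at least $\ell/(8K)$.

If $u_1+u_2+u_3$ is even, we let $H_u$ be a copy of $H_{\rm cell}$ in $C_u$. If it is odd, we let $H_u$ be the image of this copy under the particle-hole transformation $c\leftrightarrow c^*$. Each conducting site is joined to its six mirror images by
\begin{equation}\label{eq:T}
T_A=-t\sum_{(u,v)}\sum_{i,\sigma}\eta_{uv}\,e^{\ri A_{uv,i}}c^*_{ui\sigma}c_{vi\sigma}.
\end{equation}
The sum is over ordered pairs of nearest neighbors, and $A_{uv,i}=-A_{vu,i}$ are the Peierls phases. The sign $\eta_{uv}=\eta_{vu}$ equals $(-1)^{u_1+\dots+u_{j-1}}$ for a bond in the direction $j$. These are the signs of the flux phase~\cite{Lieb94}, and they are part of the real matrix $h$.

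Up to a constant, $H_u$ is the sum of a real spin-independent one-body operator and of the interaction
$$\frac U2\sum_{x\in C_u}(n_x-1)^2+\frac12\sum_{\substack{x\neq y\text{ in the same}\\\text{cluster of }C_u}}\frac{(n_x-1)(n_y-1)}{|x-y|},$$
which is particle-hole invariant. We define $h$ as the matrix of these one-body operators and of $T_0$. This is our crystal. Dropping a constant, the Hamiltonian~\eqref{eq:H} at $A=0$ is
$$H:=\sum_{u\in\Lambda}H_u+T_0+W,$$
where $W$ contains the interaction between different clusters and the difference between $w$ and $1/|x|$ within the clusters. The norms of the terms of $W$ involving a given cell add up to at most $C(K,R)/\ell$, uniformly in $L$. Once $K$ is chosen, we take $\ell$ so large that this is at most $1$.

We need two properties of $H$. The first is \emph{locality}, and it is here that the screening matters.
\begin{itemize}
\item[(L)] Up to a constant, $H$ is a sum of even operators, one for each site and each pair of sites. The norms of those involving a given site add up to at most $C$. If $\omega_{uv}$ is the largest norm of a term joining the cells $u\neq v$, then $\sum_v\omega_{uv}\leq C$.
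\end{itemize}
For the second, let $E_0$ be the lowest eigenvalue of $H$ and let $N_u$ be the operator~\eqref{eq:N} of the cell $u$, which is particle-hole invariant. For $K$ large we have $2\|T_0+W\|\leq(12tK+2)|\Lambda|\leq c_0c_1K|\Lambda|/2$. Therefore
\begin{equation}\label{eq:pairing}
H+\mu\sum_uN_u\geq E_0+\frac{c_0\mu}2|\Lambda|\qquad\text{for }0\leq\mu\leq c_1K.
\end{equation}
Indeed, this follows from Lemma~\ref{lem:cell} for $\mu=c_1K$, it is trivial for $\mu=0$, and it is affine in $\mu$.

\section{Gaussian domination}\label{sec:GD}

In this section $H_A=\sum_uH_u+T_A+W$, with arbitrary phases $A_{uv,i}$ in~\eqref{eq:T}. Gaussian domination~\cite{FSS,DLS} is usually derived from a term of the Hamiltonian which couples the order parameters at neighboring sites. For fermions see~\cite{Koma}, and~\cite{SS} where such a term is produced by a gauge field. We have no such term. We shall instead let the two electrons of a pair act at slightly different imaginary times.

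\subsection{The time-averaged pair field}
Let $\tr$ be the normalized trace and $\mathsf H$ an even operator. For operators $T_1,\dots,T_r$, each even or odd, and distinct times $s_j\in(0,\beta)$, we set
$$\big[T_1(s_1)\cdots T_r(s_r)\big]_{\mathsf H}:=\pm\tr\Big(e^{-(\beta-s_{\pi_1})\mathsf H}T_{\pi_1}e^{-(s_{\pi_1}-s_{\pi_2})\mathsf H}\cdots T_{\pi_r}e^{-s_{\pi_r}\mathsf H}\Big).$$
Here $\pi$ puts the times in decreasing order, and $\pm$ is the sign of the induced permutation of the odd factors. Inside the bracket, odd symbols anticommute and even symbols commute with everything.

Let $\delta_0>0$, to be fixed in Section~\ref{sec:cost}, and let $2\delta_0\leq\beta<\infty$. We put $n=\lceil\beta/(2\delta_0)\rceil$ and $\delta=\beta/(2n)\in[\delta_0/2,\delta_0]$. For a creation or annihilation operator $\psi$, we define the symbols
$$\psi^{(k)}=\frac1\delta\int_{(2k-1)\delta}^{2k\delta}\psi(s)\,\rd s,\qquad k=1,\dots,n.$$
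They generate a finite-dimensional Grassmann algebra, on which the bracket is a linear form. The \emph{pair field} consists of the commuting nilpotent elements
$$\Phi_{u,k}=\frac1K\sum_ic_{ui\dn}^{(k)}\,c_{ui\up}^{(k)},\qquad\Phi^\dagger_{u,k}=\frac1K\sum_ic_{ui\up}^{*(k)}\,c_{ui\dn}^{*(k)}.$$
For a real polynomial $p$ in $n$ variables, we write
$$p(u):=p\big(\Phi^\dagger_{u,1}\Phi_{u,1},\dots,\Phi^\dagger_{u,n}\Phi_{u,n}\big),\qquad\|p\|:=\bigg|\frac{[\prod_up(u)]_H}{[1]_H}\bigg|^{1/|\Lambda|}.$$
By nilpotency, power series may be used as well.

Fix an orientation of each bond. Consider complex numbers $g_{uv,k}$, and assume that $A_{uv,i}=A_{uv}$ is independent of $i$ on every bond where one of them is non-zero. We set
$$\Sigma(g):=\sum_{uv,k}\Big(\overline{g_{uv,k}}\big(\Phi_{u,k}-e^{2\ri A_{uv}}\Phi_{v,k}\big)+g_{uv,k}\big(\Phi^\dagger_{u,k}-e^{-2\ri A_{uv}}\Phi^\dagger_{v,k}\big)\Big).$$
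Reversing an orientation only multiplies the corresponding $g$ by a phase.

\begin{theorem}[Gaussian domination for pairs]\label{thm:GD}
For all such $A$ and $g$, and all real polynomials $(p_u)_{u\in\Lambda}$,
\begin{equation}\label{eq:GD}
\Big|\Big[e^{\Sigma(g)}\prod_up_u(u)\Big]_{H_A}\Big|\leq[1]_H\;e^{\kappa\sum|g_{uv,k}|^2}\prod_u\|p_u\|,\qquad\kappa:=\frac3{Kt^2\delta^2}.
\end{equation}
\end{theorem}

For $g=0$ and $p_u=1$, this says that $\Tr e^{-\beta H_A}\leq\Tr e^{-\beta H}$ for arbitrary phases, as in~\cite{BFS,Lieb94,MN}. For $g=0$ and $A=0$ it is a chessboard estimate~\cite{FL,FILS}. Applying the latter to each term in the expansion of $\prod_u(p(u)+q(u))$ gives
\begin{equation}\label{eq:triangle}
\|p+q\|\leq\|p\|+\|q\|.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:GD}}
We write the bracket as a scalar product in an auxiliary Fock space, whose particles are the hops across a reflection plane. In this space, $\Sigma(g)$ becomes anti-Hermitian.

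\medskip\noindent\textsl{Step 1: Reflections.} This step follows~\cite{Lieb94,MN,JP} for the hopping and~\cite{FILS} for the interaction. Fix a direction $j$ and an integer $a$. Let $\theta$ be the reflection $u_j\mapsto2a+1-u_j$, which also acts on the sites. It exchanges $\Lambda_-=\{a-L/2<u_j\leq a\}$ with its complement $\Lambda_+$. For $u\in\Lambda_-$, let $\epsilon_u=(-1)^{u_1+\dots+u_j-a}$. From the definition of $\eta$, and because $L/2$ is odd,
\begin{equation}\label{eq:signs}
\begin{aligned}
\eta_{\theta u,\theta v}&=-\epsilon_u\epsilon_v\,\eta_{uv}&&\text{for bonds in }\Lambda_-,\\
\eta_{u,\theta u}&=\epsilon_u&&\text{for bonds from }\Lambda_-\text{ to }\Lambda_+.
\end{aligned}
\end{equation}
We call the latter \emph{crossing bonds}. Let $\vartheta$ be the antilinear $*$-isomorphism between the algebras of the two halves defined by
$$\vartheta(c_{x\sigma})=\ri\,\epsilon_u\,c^*_{\theta x,\sigma},\qquad x\in C_u,\quad u\in\Lambda_-.$$
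We let it act on the symbols without changing the times. Then
\begin{gather*}
\vartheta(n_x-1)=-(n_{\theta x}-1),\qquad\vartheta(H_u)=H_{\theta u},\\
\vartheta(\Phi_{u,k})=\Phi^\dagger_{\theta u,k},\qquad\vartheta(\Phi^\dagger_{u,k})=\Phi_{\theta u,k}.
\end{gather*}
By~\eqref{eq:signs}, $\vartheta$ maps the hopping on a bond $(u,v)$ of $\Lambda_-$ to that on $(\theta u,\theta v)$, with the same phases. It maps the corresponding terms of $\Sigma(g)$ in the same way, and $p(u)$ to $p(\theta u)$.

Let $\mathcal S$ be the set of the operators $c_{ui\sigma}$ and $c^*_{ui\sigma}$, where $u\in\Lambda_-$ belongs to a crossing bond. By~\eqref{eq:signs}, the hopping on the crossing bonds is
$$-t\sum_{\psi\in\mathcal S}z_\psi\,\ri\,\psi\,\vartheta(\psi),\qquad z_{c^*_{ui\sigma}}=\overline{z_{c_{ui\sigma}}}=e^{\ri A_{u\,\theta u,i}}.$$

The matrix $w(x-\theta y)$, indexed by the sites of the left half, is positive semi-definite. To see this, put $M=\ell L$ and let $d_x\in(0,M/2)$ be the distance, within the left half, from $x$ to one of the two reflection planes. A Fourier expansion in the transverse variables gives
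$$w(x-\theta y)=\frac{2\pi}{M^2}\sum_{q\in\frac{2\pi}M\Z^2}e^{\ri q\cdot(x^\perp-y^\perp)}\,\frac{\cosh\big(\varpi_q(\frac M4-d_x)+\varpi_q(\frac M4-d_y)\big)}{\varpi_q\sinh(\varpi_qM/2)}$$
with $\varpi_q=(|q|^2+(R\ell)^{-2})^{1/2}$. The addition formula for $\cosh$ exhibits this as a sum of positive matrices. The interaction between the two halves is thus $-\sum_{\phi\in\mathcal S'}\phi\,\vartheta(\phi)$, for a finite family $\mathcal S'$ of real linear combinations of the $n_x-1$. Altogether,
\begin{equation}\label{eq:split}
H_A=H_-+\vartheta(H'_-)-t\sum_{\psi\in\mathcal S}z_\psi\,\ri\,\psi\,\vartheta(\psi)-\sum_{\phi\in\mathcal S'}\phi\,\vartheta(\phi).
\end{equation}
Here $H_-$ is the Hamiltonian of the left half, and $H'_-$ is the same operator with the phases reflected from the right half.

\medskip\noindent\textsl{Step 2: The auxiliary Fock space.} For an element $f$ of the Grassmann algebra of the left half and $r,r'\geq0$, consider
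$$v_f^{r,r'}=\frac{t^{r/2}}{\sqrt{r!\,r'!}}\big[f\,\psi_1(s_1)\cdots\psi_r(s_r)\,\phi_1(s'_1)\cdots\phi_{r'}(s'_{r'})\big]_{H_-}.$$
This is an antisymmetric function of the $(\psi_m,s_m)\in\mathcal S\times(0,\beta)$ and a symmetric function of the $(\phi_m,s'_m)\in\mathcal S'\times(0,\beta)$. The brackets grow at most exponentially in $r+r'$. Hence $v_f=(v_f^{r,r'})_{r,r'}$ is a vector in the tensor product of the fermionic Fock space over $L^2(\mathcal S\times(0,\beta))$ and the bosonic one over $L^2(\mathcal S'\times(0,\beta))$. We define $v'_f$ in the same way from $H'_-$.

Let $\mathsf U$ be the unitary operator of multiplication by $z_{\psi_1}\cdots z_{\psi_r}$. We claim that, for even $f$ and $f'$,
\begin{equation}\label{eq:scalar}
\big[f\,\vartheta(f')\big]_{H_A}=\langle v'_{f'},\mathsf Uv_f\rangle.
\end{equation}
Indeed, expand the last two terms of~\eqref{eq:split} in a Dyson series. Moving all the $\vartheta(\psi_m)$ to the right of the $\psi_m$ produces the sign $(-1)^{r(r-1)/2}$. The normalized trace factorizes over the two halves and $\tr\vartheta(T)=\overline{\tr T}$, so each term is a bracket for $H_-$ times the complex conjugate of a bracket for $H'_-$. These vanish for odd $r$, while $\ri^r(-1)^{r(r-1)/2}=1$ for even $r$. This is~\eqref{eq:scalar}.

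For $\psi\in\mathcal S$, let $\mathsf a_{\psi,k}$ be the annihilation operator of the normalized indicator function of $\{\psi\}\times((2k-1)\delta,2k\delta)$. These operators satisfy the canonical anticommutation relations. By the definition of $v_f$,
\begin{equation}\label{eq:annihilate}
v_{f\psi^{(k)}}=(t\delta)^{-1/2}\,\mathsf a_{\psi,k}\,v_f,
\end{equation}
and the same holds for $v'$.

\medskip\noindent\textsl{Step 3: One reflection.} Orient the crossing bonds from $\Lambda_-$ to $\Lambda_+$. Their contribution to $\Sigma(g)$ is $\varsigma-\vartheta(\varsigma')$, where, with the indices of $g$ and $A$ omitted,
$$\varsigma=\sum_{u,k}\big(\bar g\,\Phi_{u,k}+g\,\Phi^\dagger_{u,k}\big),\qquad\varsigma'=\sum_{u,k}\big(\bar g\,e^{2\ri A}\Phi_{u,k}+g\,e^{-2\ri A}\Phi^\dagger_{u,k}\big).$$
By~\eqref{eq:annihilate}, we have $v_{f\varsigma}=\mathsf Pv_f$ with $\mathsf P=\sum_m\varrho_m\mathsf b_m$. Each $\mathsf b_m$ is a product of two operators $\mathsf a_{\psi,k}$, and different $\mathsf b_m$ involve different modes. For each crossing bond and each $k$ there are $2K$ terms, with $|\varrho_m|=|g|/(Kt\delta)$. The phases in $\varsigma'$ are exactly those produced by conjugation with $\mathsf U$, that is, $v'_{f'\varsigma'}=\mathsf U\mathsf P\mathsf U^*v'_{f'}$. Thus~\eqref{eq:scalar} gives
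$$\big[f\,\vartheta(f')\,e^{\varsigma-\vartheta(\varsigma')}\big]_{H_A}=\big\langle v'_{f'},\mathsf U\,e^{-\mathsf P^*}e^{\mathsf P}v_f\big\rangle.$$
Now
$$e^{-\mathsf P^*}e^{\mathsf P}=\prod_m\Big(1+\big(\varrho_m\mathsf b_m-\overline{\varrho_m}\,\mathsf b_m^*\big)-|\varrho_m|^2\mathsf b_m^*\mathsf b_m\Big).$$
The middle term is anti-Hermitian of norm $|\varrho_m|$. Each factor therefore has norm at most $(1+|\varrho_m|^2)^{1/2}+|\varrho_m|^2\leq e^{3|\varrho_m|^2/2}$.

Call \emph{datum} a collection $\gd=(A,g,(p_u))$, and let $\mathcal Z(\gd)$ be the left side of~\eqref{eq:GD}. Let $\gd_\pm$ be obtained by keeping the datum in $\Lambda_\pm$, reflecting it to the other half, and setting $A=g=0$ on the crossing bonds. Take for $f$ and $\vartheta(f')$ the factors of $e^{\Sigma(g)}\prod_up_u(u)$ belonging to the two halves. Then~\eqref{eq:scalar} gives $\|v_f\|^2=\mathcal Z(\gd_-)$ and $\|v'_{f'}\|^2=\mathcal Z(\gd_+)$. We have proved that
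\begin{equation}\label{eq:reflect}
\mathcal Z(\gd)\leq\exp\Big(\kappa\sum_{\rm crossing}|g|^2\Big)\sqrt{\mathcal Z(\gd_-)\,\mathcal Z(\gd_+)}.
\end{equation}

\medskip\noindent\textsl{Step 4: Iteration.} For $s>0$, consider the ratio
$$\mathcal R(\gd)=\frac{\mathcal Z(\gd)}{[1]_H\,e^{\kappa\sum|g|^2}\prod_u(\|p_u\|+s)}.$$
By~\eqref{eq:reflect}, $\mathcal R(\gd)^2\leq\mathcal R(\gd_-)\mathcal R(\gd_+)$. We maximize $\mathcal R$ over the finite set of data obtained from the given one by successive reflections. If the maximum is positive, every reflection of a maximizer is a maximizer. Starting from one layer of cells normal to the first axis, we can double repeatedly the number of consecutive copies of this layer until they fill the torus. We then have $A=g=0$ on all bonds in the first direction. Reflections in the other directions preserve these properties, and we repeat the procedure for them. We end with a maximizer for which $A=g=0$ and all $p_u$ are equal. Its ratio is at most $1$ by the definition of $\|p\|$. Letting $s\to0$ proves~\eqref{eq:GD}.\qed

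\section{The cost of suppressing the pairs}\label{sec:cost}

For a classical spin model, the length of the spins provides a sum rule. Here the bracket is not a positive measure, and we use the following substitute. It is essential that the exponent is linear in $\lambda$ down to $\lambda=0$.

\begin{theorem}[Cost of suppressing the pairs]\label{thm:cost}
Let $c_2=1-e^{-c_0/6}$. There exists $\delta_0>0$ such that, for all large $K$, all $\beta\geq\beta_0(K)$ and all $L$,
$$\big\|e^{-\lambda(x_1+\dots+x_n)}\big\|\leq e^{-c_2\lambda n}\qquad\text{for }0\leq\lambda\leq c_2.$$
\end{theorem}

For a real polynomial $q$ of one variable, let $M(q)$ be the operator defined like the bracket of $\prod_uq(\Phi^\dagger_{u,1}\Phi_{u,1})$ for $H$, but on the time interval $(0,2\delta)$ and without taking the trace. For instance, $M(1)=e^{-2\delta H}$. If $p=q_1(x_1)\cdots q_n(x_n)$, then
\begin{equation}\label{eq:transfer}
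\Big[\prod_up(u)\Big]_H=\tr\big(M(q_n)\cdots M(q_1)\big).
\end{equation}
The next lemma plays the role of the exponential localization of Fr\"ohlich and Lieb~\cite{FL}.

\begin{lemma}[One time step]\label{lem:step}
If $2\delta c_1K\geq1$, the operator norm of $M(1-x/2)$ is at most
$$\exp\Big(-2\delta E_0-\Big(\frac{c_0}4-C\delta-\frac1{8K}\Big)|\Lambda|\Big).$$
\end{lemma}

\begin{proof}
\textsl{Step 1: Reduction to equal times.} The element $\Phi^\dagger_{u,1}\Phi_{u,1}$ is the average, over $(i_u,j_u)\in\{1,\dots,K\}^2$, of $\psi^{(1)}_{u,1}\psi^{(1)}_{u,2}\psi^{(1)}_{u,3}\psi^{(1)}_{u,4}$, where
$$(\psi_{u,1},\dots,\psi_{u,4})=\big(c^*_{ui_u\up},\,c^*_{ui_u\dn},\,c_{uj_u\dn},\,c_{uj_u\up}\big).$$
We adjoin Grassmann generators $\zeta_{u,1},\dots,\zeta_{u,4}$ which anticommute with the fermions, and set $G_u=\sum_{m=1}^4\zeta_{u,m}\psi_{u,m}$ and $G=\sum_uG_u$. The $G_u$ commute with each other. For a polynomial in the $\zeta$'s with operator coefficients, let $\|\cdot\|_\zeta$ be the sum of the norms of the coefficients. This norm is submultiplicative and $\|G_u\|_\zeta\leq4$.

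Let $\mathcal B_u$ be the operation which takes the part free of $\zeta_u$, subtracts half the coefficient of $\zeta_{u,1}\zeta_{u,2}\zeta_{u,3}\zeta_{u,4}$, and averages over $(i_u,j_u)$. The Dyson series in $G$ shows that
\begin{equation}\label{eq:generating}
M(1-x/2)=\Big(\prod_u\mathcal B_u\Big)\big(e^{-\delta H+G}\big)\;e^{-\delta H}.
\end{equation}
The top coefficient of $e^{G_u}$ is the antisymmetrized product of the four operators. This is the ordinary product if $i_u\neq j_u$, and $(n_\up-\frac12)(n_\dn-\frac12)$ if $i_u=j_u$. Comparing with~\eqref{eq:N}, we find
$$D_u:=\mathcal B_u\,e^{G_u}=1-\frac{N_u}2+\frac1{8K},\qquad\frac12\leq D_u\leq e^{1/(8K)}e^{-N_u/2}.$$

For $r\in[0,1]$, let $\mathcal K_uT=e^{rG_u}Te^{-rG_u}-T$. This map annihilates the terms of $H$ which involve neither of the conducting sites $i_u,j_u$ of the cell $u$. By (L),
$$e^{rG}He^{-rG}=H+\sum_IV_I(r),\qquad V_I(r)=\Big(\prod_{u\in I}\mathcal K_u\Big)H,$$
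where $I$ runs over the sets of one or two cells. The element $V_I(r)$ depends on $\zeta_u,i_u,j_u$ only for $u\in I$. Again by (L), $\|V_I(r)\|_\zeta\leq\nu_I$ with $\nu_{\{u\}}=C$ and $\nu_{\{u,v\}}=C\omega_{uv}$, so that $\sum_I\nu_I\leq C|\Lambda|$.

Differentiating $e^{r(-\delta H+G)}e^{-rG}$ and iterating, we obtain
\begin{multline*}
e^{-\delta H+G}=\sum_{k\geq0}(-\delta)^k\sum_{I_1,\dots,I_k}\int_{0<r_1<\dots<r_k<1}e^{-r_1\delta H}V_{I_1}(r_1)\,e^{-(r_2-r_1)\delta H}\\
\cdots V_{I_k}(r_k)\,e^{-(1-r_k)\delta H}\prod_ue^{G_u}\;\rd r.
\end{multline*}
We apply $\prod_u\mathcal B_u$ to one term. For a cell $u$ outside $I_1\cup\dots\cup I_k$, the operation $\mathcal B_u$ acts only on $e^{G_u}$ and produces $D_u$ on the right. There are at most $2k$ other cells. For each of them we use $\|e^{G_u}\|_\zeta\leq e^4$ and insert $D_u^{-1}D_u$ on the right, with $\|D_u^{-1}\|\leq2$. Summing over all terms, we see that~\eqref{eq:generating} equals $O\prod_uD_u\,e^{-\delta H}$ for an operator $O$ with
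$$\|O\|\leq e^{-\delta E_0}\exp\Big((2e^4)^2\,\delta\sum_I\nu_I\Big)\leq e^{-\delta E_0+C\delta|\Lambda|}.$$
With $\mathcal N=\frac12\sum_uN_u$, this gives
\begin{equation}\label{eq:equal}
\|M(1-x/2)\|\leq e^{-\delta E_0+(C\delta+\frac1{8K})|\Lambda|}\,\big\|e^{-\mathcal N}e^{-\delta H}\big\|.
\end{equation}

\medskip\noindent\textsl{Step 2: The equal-time estimate.} A term $T$ of $H$ fails to commute with at most two of the $N_u$, and $\|[N_u,T]\|\leq C\|T\|/K$ by~\eqref{eq:N}. Since $\|N_u\|\leq1$, it follows that $\|e^{-r\mathcal N}Te^{r\mathcal N}-T\|\leq C\|T\|/K$ for $r\in[0,1]$. There are $6K|\Lambda|$ sites, hence $\|e^{-r\mathcal N}He^{r\mathcal N}-H\|\leq C|\Lambda|$ by (L). Now
$$\frac{\rd}{\rd r}\,e^{-r\mathcal N}e^{-r\delta H}=-\big(\mathcal N+\delta\,e^{-r\mathcal N}He^{r\mathcal N}\big)\,e^{-r\mathcal N}e^{-r\delta H}.$$
By~\eqref{eq:pairing} with $\mu=1/(2\delta)$, the real part of the operator in parentheses is at least $\delta E_0+(c_0/4-C\delta)|\Lambda|$. Gr\"onwall's lemma gives
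$$\big\|e^{-\mathcal N}e^{-\delta H}\big\|\leq e^{-\delta E_0-(c_0/4-C\delta)|\Lambda|}.$$
Together with~\eqref{eq:equal}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Let $\|\cdot\|_{\mathfrak S^n}$ be the Schatten norm and set
$$\omega(q):=\bigg(\frac{\|M(q)\|_{\mathfrak S^n}}{\|e^{-2\delta H}\|_{\mathfrak S^n}}\bigg)^{1/|\Lambda|}.$$
By~\eqref{eq:transfer} and H\"older's inequality, $\|q_1(x_1)\cdots q_n(x_n)\|\leq\prod_k\omega(q_k)$. The operator $M(x^r)$ is an average of products of contractions and of factors $e^{-sH}$ of total duration $2\delta$. H\"older's inequality therefore also gives $\omega(x^r)\leq1$ for all $r\geq0$.

We choose $\delta_0$ and then $K$ so that $C\delta_0+1/(8K)\leq c_0/20$ in Lemma~\ref{lem:step}, and $\delta_0c_1K\geq1$. The Fock space has dimension $4^{6K|\Lambda|}$, and $\|e^{-2\delta H}\|_{\mathfrak S^n}\geq e^{-2\delta E_0}$. Hence
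$$\omega(1-x/2)\leq4^{6K/n}e^{-c_0/5}\leq e^{-c_0/6}=1-c_2$$
as soon as $\beta\geq\beta_0(K)$. Finally, we write
$$e^{-\lambda x}=(1-2\lambda)+2\lambda\Big(1-\frac x2\Big)+\sum_{r\geq2}\frac{(-\lambda)^r}{r!}x^r$$
in each of the $n$ variables and expand the product. Since $\lambda\leq c_2<1/2$, the triangle inequality~\eqref{eq:triangle} yields
$$\big\|e^{-\lambda(x_1+\dots+x_n)}\big\|\leq\big(1-2\lambda+2\lambda(1-c_2)+\lambda^2\big)^n\leq(1-c_2\lambda)^n,$$
which implies the claim.
\end{proof}

\section{Duality and proof of the London bound}\label{sec:duality}

\subsection{Hardy weights}
Given phases $A_{uv}$, we define the magnetic gradient and Laplacian of charge two on $\ell^2(\Lambda)$ by
$$(\nabla_A\xi)_{uv}=\xi_u-e^{2\ri A_{uv}}\xi_v,\qquad\cD=\nabla_A^*\nabla_A.$$
A vector in the kernel of $\cD$ has constant modulus. Hence $\cD$ is invertible whenever $\cL(A)>0$. We identify a function $\lambda$ on $\Lambda$ with the corresponding multiplication operator.

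\begin{lemma}[Duality]\label{lem:dual}
If $\cL(A)>0$, there exists $\lambda:\Lambda\to[0,6]$ such that $\lambda\leq\cD$ as operators and $\sum_u\lambda_u=\cL(A)$.
\end{lemma}

\begin{proof}
Let $\Gamma\geq0$ be a matrix on $\ell^2(\Lambda)$ and let $\xi_u\in\C^\Lambda$ be the rows of $\Gamma^{1/2}$. Then $\Gamma_{uu}=|\xi_u|^2$ and $\Tr\cD\Gamma=\sum|\xi_u-e^{2\ri A_{uv}}\xi_v|^2$. For non-zero vectors we have $|a-b|^2\geq|a|\,|b|\,\big|a/|a|-b/|b|\big|^2$. Therefore $\Tr\cD\Gamma\geq\cL(A)\min_u\Gamma_{uu}$.

The set of $\Gamma\geq0$ with $\Tr\cD\Gamma=1$ is convex and compact. By the minimax theorem, there is a probability vector $\pi$ such that $\sum_u\pi_u\Gamma_{uu}\leq1/\cL(A)$ on this set. This means that $\lambda:=\cL(A)\pi\leq\cD$. In particular, $\lambda_u\leq\cD_{uu}=6$.
\end{proof}

The next estimate is the place where the dimension three is essential.

\begin{lemma}[Trace estimate]\label{lem:trace}
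There is a universal constant $C_0\geq1$ such that, if $\cD$ is invertible and $0\leq\lambda\leq\cD$, then
$$\Tr\big(\lambda\cD^{-1}\big)\leq C_0\Big(1+\sum_u\lambda_u\Big).$$
\end{lemma}

\begin{proof}
Expanding in paths shows that $e^{-s\cD}(u,u)$ is at most its value for $A=0$. For $s\leq L^2$, the latter is bounded by a universal constant times $(1+s)^{-3/2}$. We write
$$\cD^{-1}=\int_0^{L^2}e^{-s\cD}\,\rd s+\cD^{-1}e^{-L^2\cD}.$$
The first term contributes at most a universal constant times $\sum_u\lambda_u$. Since $\lambda\leq\cD$, the second contributes at most $\Tr e^{-L^2\cD}$, which is universally bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We fix $\delta_0$ as in Theorem~\ref{thm:cost}. We then take $K$ so large that~\eqref{eq:pairing} and Theorem~\ref{thm:cost} hold, and that
\begin{equation}\label{eq:kappa}
\kappa\leq\frac{12}{Kt^2\delta_0^2}\leq\frac{c_2}{4C_0}.
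\end{equation}
Finally, we choose $\ell$ as in Section~\ref{sec:assemble} and $\beta_0=\beta_0(K)$. The crystal is now fixed, and the constants $c,C$ may depend on it. It suffices to treat $\beta<\infty$, since the bounds will be uniform in $\beta$.

\medskip\noindent\textsl{Step 1: Parallel hops with equal phases.} Consider the Hamiltonian of Section~\ref{sec:GD} with $A_{uv,i}=A_{uv}$ for all $i$. We claim that
\begin{equation}\label{eq:equalphases}
F(A)-F(0)\geq c\,\cL(A)-C.
\end{equation}
If $\cL(A)=0$, this follows from Theorem~\ref{thm:GD}. Otherwise, we multiply the weight of Lemma~\ref{lem:dual} by $c_2/6$. This gives $\lambda\leq\cD$ with $0\leq\lambda_u\leq c_2$ and $\sum_u\lambda_u=c_2\cL(A)/6$.

Let $p_u=e^{-\lambda_u(x_1+\dots+x_n)}$, and let $z_{u,k}$ be independent standard complex Gaussian variables, with $\mathbb E|z_{u,k}|^2=1$. Since the pair fields commute and are nilpotent,
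\begin{equation}\label{eq:HS}
1=\prod_up_u(u)\;\mathbb E\exp\Big(\sum_{u,k}\sqrt{\lambda_u}\,\big(\overline{z_{u,k}}\,\Phi_{u,k}+z_{u,k}\,\Phi^\dagger_{u,k}\big)\Big).
\end{equation}
The exponent equals $\Sigma(g)$ for $g_k=\nabla_A\cD^{-1}\sqrt\lambda\,z_k$. We have $\|g_k\|^2=\langle z_k,\mathcal Mz_k\rangle$, where $\mathcal M=\sqrt\lambda\,\cD^{-1}\sqrt\lambda$ satisfies $0\leq\mathcal M\leq1$. We take the bracket of~\eqref{eq:HS} for $H_A$ and use Theorems~\ref{thm:GD} and~\ref{thm:cost}. This gives
$$\frac{\Tr e^{-\beta H_A}}{\Tr e^{-\beta H}}\leq e^{-c_2n\sum_u\lambda_u}\prod_{k=1}^n\mathbb E\,e^{\kappa\langle z_k,\mathcal Mz_k\rangle}=\bigg(\frac{e^{-c_2\sum_u\lambda_u}}{\det(1-\kappa\mathcal M)}\bigg)^n.$$
As $\kappa\leq1/2$, Lemma~\ref{lem:trace} and~\eqref{eq:kappa} yield
$$-\log\det(1-\kappa\mathcal M)\leq2\kappa\Tr\mathcal M\leq\frac{c_2}2\Big(1+\sum_u\lambda_u\Big).$$
Since $\beta=2n\delta$, we conclude that
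$$F(A)-F(0)\geq\frac{c_2}{4\delta}\Big(\frac{c_2}6\,\cL(A)-1\Big).$$
This implies~\eqref{eq:equalphases}, because $\delta\in[\delta_0/2,\delta_0]$.

\medskip\noindent\textsl{Step 2: General vector potentials.} Inside a cell, the conducting sites lie on one line and the hops within each cluster form a forest. We can therefore choose the unit vectors above the sites, by parallel transport, so that all phases inside the cells vanish. Then $H_A$ has the form studied in Section~\ref{sec:GD}, and Theorem~\ref{thm:GD} gives~\eqref{eq:dia}.

We have $A_{uv,1}=A_{uv}$ and, modulo $2\pi$, $A_{uv,i}=A_{uv}+a_{uv,i}$, where $a_{uv,i}$ is the flux through a quadrilateral in $C_u\cup C_v$. Thus $\sum a_{uv,i}^2\leq C\|B\|_*^2$. Let $A'$ be the family of phases $A_{uv}$ and $A''$ the family $A_{uv}+2a_{uv,i}$. From
$$\Big|e^{\ri a}-\frac{1+e^{2\ri a}}2\Big|=1-\cos a\leq\frac{a^2}2$$
we obtain $H_A\geq\frac12(H_{A'}+H_{A''})-C\|B\|_*^2$. The free energy is an increasing and concave function of the Hamiltonian, hence
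$$F(A)\geq\frac{F(A')+F(A'')}2-C\|B\|_*^2.$$
Theorem~\ref{thm:GD} gives $F(A'')\geq F(0)$. The bound~\eqref{eq:equalphases} applies to $A'$, and $\cL(A')=\cL(A)$. This proves~\eqref{eq:main}.\qed

\end{document}
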